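# How Much Can Randomization Help in Rent-or-Buy with Multiple Predictions?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm is given a set of predicted instances, one of which is correct. With two predictions for dynamic TCP acknowledgment, the optimal consistency is known to be $\sqrt2$ for deterministic algorithms and $(1+\sqrt2)/2$ for randomized ones, so randomization removes exactly half of the excess over 1. We ask how much it can remove when the prediction set is fixed and arbitrary. For ski rental, we show that it saves at most a constant factor. For the Bahncard problem and dynamic TCP acknowledgment, it can save more than an exponential factor, and we determine the precise rate. Among prediction sets that admit randomized consistency $1+\varepsilon$, the worst deterministic consistency is

$$1+(q+o(1))\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0),$$

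where $q=1-\beta$ for Bahncard with discount factor $\beta$, and $q=1$ for TCP acknowledgment. The upper bound is an online derandomization that applies to every randomized algorithm and holds input by input. We also show that, with $k$ predictions, the supremum of the factor saved is exactly $k$ for both problems.

## 1 Introduction

A learning-augmented algorithm often has several forecasts of its input and does not know which one to trust. Gollapudi & Panigrahi (2019) formalized this situation for ski rental. Recently, Anonymous (2027) treated two problems in which the rent-or-buy decision recurs, Bahncard and dynamic TCP acknowledgment, and found the optimal deterministic and randomized consistency with two predictions.

Their two constants for TCP acknowledgment satisfy
$$\frac{1+\sqrt2}{2}-1=\frac12\left(\sqrt2-1\right),$$
and a single pair of predictions is extremal for both. On this pair, randomization halves the *excess*, the amount by which the consistency exceeds one. Their worst-case Bahncard bounds differ by a similar factor, as do the classical ratios $2$ and $e/(e-1)$. In their experiments with one correct prediction, the deterministic and randomized algorithms are both close to optimal.

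This suggests that randomization is always worth a small constant factor. But worst-case constants describe only the hardest prediction sets, whereas an algorithm is given one particular set, which may be much easier. We therefore ask: *if a prediction set lets a randomized algorithm be nearly optimal, must it let a deterministic algorithm be nearly optimal, and at what loss?*

Two bounds are immediate. The classical algorithms give deterministic excess at most $1-\beta$ for Bahncard and at most $1$ for TCP acknowledgment. With $k$ predictions, fixing the random bits loses a factor of at most $k$. We know of no earlier bound that is independent of $k$ and tends to zero with the randomized excess. We prove such a bound and show that it is optimal, including its leading constant.

### 1.1 Our contributions

- **A derandomization that preserves near-optimality.** For both problems, randomized excess $\varepsilon$ implies deterministic excess at most $(q+o(1))\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$. The guarantee holds on each input separately and has no additive constant. It therefore applies in any prediction model.
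- **A matching lower bound.** For TCP acknowledgment, and for Bahncard with every $\beta\in[0,1)$, we construct finite prediction sets with deterministic excess at least $\delta$ and randomized excess at most $\delta^{(q-o(1))/\delta}$.
- **The exact factor for $k$ predictions.** The loss of $k$ from fixing the random bits is unavoidable for both problems. The identity above is the case $k=2$.
- **A separation from ski rental.** For ski rental, with or without a discount, the factor is at most $8$ on every prediction set.

**Organization.** Section 3 gives the model and states the main theorem. Section 4 presents the derandomization, and Section 5 the lower bound. Section 6 treats $k$ predictions and ski rental. Complete proofs are in Appendices A–D.

## 2 Related work

**Multiple predictions.** The closest work is Anonymous (2027). We use its model and its residual-demand decomposition, and our prefix costs are a variant of its boundary-state costs. A prediction set containing the true input is a realizable hypothesis class in the sense of Eliáš et al. (2024), who study caching, load balancing and scheduling. These papers bound the performance on the worst class of a given size. We compare two kinds of algorithms on the same class.

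**Bahncard and TCP acknowledgment.** The classical deterministic ratios are $2-\beta$ (Fleischer, 2001) and $2$ (Dooly et al., 1998). Optimal randomized algorithms are due to Karlin et al. (2003). The matching TCP lower bound of Seiden (2000) uses bursts of rapidly increasing size; we borrow this separation of scales, with decreasing sizes. Basiak et al. (2026) trade the expected ratio against the ratio of the worst run, each maximized over all inputs. Harada et al. (2026) combine TCP algorithms using the optimal prefix cost and an extra acknowledgment at each switch. We also use these two devices, but their combiner is randomized.

**The power of randomization.** Ben-David et al. (1994) derandomize algorithms that are competitive against adaptive adversaries. Our randomized algorithms need only face an oblivious one. In realizable online binary classification, randomization improves the mistake bound of any class by a factor of at most two (see Filmus et al., 2023). Our algorithm follows a shrinking set of random seeds, in the spirit of the halving algorithm (Littlestone, 1988). It also restarts periodically, a standard device in online computation (see, e.g., Mikkelsen, 2016).

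## 3 Model and preliminaries

A *prediction set* $\mathcal P$ is a set of instances with positive optimal cost. It is known in advance and contains the realized instance. The adversary is oblivious. Define the excess of an algorithm on an instance by
$$\operatorname{ex}(\mathcal A,I):=\frac{\mathbb E[\mathcal A(I)]}{\mathrm{OPT}(I)}-1 .$$
Let $\mathrm{Det}(\mathcal P)$ and $\mathrm{Rand}(\mathcal P)$ be the infimum of $\sup_{I\in\mathcal P}\operatorname{ex}(\mathcal A,I)$ over deterministic and randomized online algorithms, respectively.

### 3.1 The Bahncard problem

A card costs one. If bought at time $s$, it multiplies all fares in $[s,s+D)$ by $\beta\in[0,1)$. A trip is seen before the purchase decision at its time. Delaying a purchase until the next trip never hurts, so we assume that cards are bought at trips.

Put $q:=1-\beta$, and call $q$ times a fare its *residual fare*. The *residual cost* of a schedule is its number of cards plus the residual fares of its uncovered trips. If $T(I)$ is the total fare, then every schedule costs $\beta T(I)$ plus its residual cost. Cost differences can therefore be computed from residual costs. The optimal residual cost $\mathrm{OPT}_0(I)$ is at most $qT(I)$, so
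$$\mathrm{OPT}(I)=\beta T(I)+\mathrm{OPT}_0(I)\ \ge\ \mathrm{OPT}_0(I)/q. \tag{1}$$

### 3.2 Dynamic TCP acknowledgment

Finitely many requests arrive, possibly several at once. An acknowledgment costs one and clears all requests released so far. Each request costs its waiting time and must eventually be cleared. Here we put $q:=1$ and $\mathrm{OPT}_0:=\mathrm{OPT}\ge1$.

In both problems, to *act* means to pay the unit cost.

### 3.3 The main theorem

**Theorem 1.** *For dynamic TCP acknowledgment, and for Bahncard with any fixed $\beta\in[0,1)$,*
$$\sup\{\mathrm{Det}(\mathcal P):\mathrm{Rand}(\mathcal P)\le\varepsilon\}=(q+o(1))\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$
*The same holds if the supremum is restricted to finite prediction sets.*

## 4 Derandomization for Bahncard and TCP Acknowledgment

### 4.1 Prefix costs

We handle both problems through a common *step model*. In step $t=1,2,\dots$, a schedule may act at cost one. It then pays a running cost $c_t(s)\ge0$, where $s\le t$ is the step of its last action, or $0$ if there is none. We assume that $c_t$ is nonincreasing, that $c_t(t)=0$, and that $c_t$ is known by the start of step $t+1$.

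Let $W_t(s)$ be the minimum cost of the first $t$ steps among schedules whose last action is at step $s$ or later. Let $V_t:=W_t(0)$ be the unconstrained minimum. For a schedule with cost $X_t$ and last action $s_t$ after $t$ steps, define its *waste* by $\rho_t:=X_t-W_t(s_t)$.

**Lemma 2 (Prefix inequalities).** *The waste is nondecreasing, $\rho_0=0$, and*
$$V_t+\rho_t\le X_t\le V_t+\rho_t+1. \tag{2}$$
*If the schedule does not act in steps $a+1,\dots,b$, then*
$$X_b-X_a\le (V_b-V_a)+(\rho_b-\rho_a). \tag{3}$$

### 4.2 An algorithm with optimal loss

View a randomized algorithm $\mathcal R$ as a probability space $(\Omega,\mu)$ of deterministic algorithms, called *seeds*. A single seed may be poor on the realized input. However, a set of seeds of measure $\lambda$ has average excess at most $1/\lambda$ times that of $\mathcal R$. We maintain a large set of seeds that have all behaved almost as we have.

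**The witness algorithm.** Fix integers $m\ge3$ and $1/\eta\ge2$. The steps are divided into *phases*, and phases into *segments*. Each phase starts with witness set $U=\Omega$. At step $t$ of a segment that started at step $t_0$, let $J_t$ be the set of seeds in $U$ that act at least once in steps $t_0,\dots,t$.

1. If $\mu(J_t)\ge\eta\,\mu(U)$, act, replace $U$ by $J_t$, and close the segment. This is an *acting* segment.
2. Otherwise, wait. If $V_t\ge V_{t_0-1}+\eta$, replace $U$ by $U\setminus J_t$ and close the segment. This is a *waiting* segment.

A phase ends with its $m$-th acting segment. If $2m/\eta$ waiting segments are closed first, the phase *times out*: the algorithm acts in the next step, and the phase ends with that step.

**Theorem 3.** *Let $\mathcal R$ be a randomized online algorithm for either problem, let $\gamma:=\eta+1/m$, and let $\zeta>0$. There is a deterministic online algorithm $\mathcal A$, using the same predictions as $\mathcal R$, such that on every instance $I$,*
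$$(1-\gamma)\operatorname{ex}(\mathcal A,I)\ \le\ q\gamma+2\,(16/\eta)^m\big(\operatorname{ex}(\mathcal R,I)+\zeta\big).$$

*Proof sketch.* The witness set always has measure at least $(\eta/16)^m$. Apart from waste, the algorithm pays at most $\eta$ more per action than any witness that survives the phase. Each restart costs at most a $1/m$ fraction of its phase. The full proof is in Appendix A. □

*Proof of the upper bound in Theorem 1.* Choose $\mathcal R$ with excess at most $2\varepsilon$ on $\mathcal P$, and let $\zeta=\varepsilon$. With $L:=\ln(1/\varepsilon)$, set
$$\eta=\frac1{\lceil L\rceil},\qquad m=\left\lfloor\frac{L-2\ln L}{\ln(16/\eta)}\right\rfloor .$$
Then $\gamma=(1+o(1))\ln L/L$, and the last term in Theorem 3 is at most $6/L^2$. □

## 5 Matching Lower Bound

### 5.1 The marker game

Fix an integer $N\ge3$. Some nonnegative integers are *marks*. The first two marks are $0$ and $N$, and consecutive marks are at most $N$ apart. Write $v^+$ for the mark after $v$.

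A player has a *state*, initially $0$, and visits positions $z=N,N+1,\dots$. At each position, an adversary who has seen the player's earlier actions announces whether $z$ is a mark. If it is, the adversary attaches a label and says whether it is the last mark, denoted $Z$. The player, in state $v$, then does one of two things.

- It *acts*: it pays $1$, and its state becomes the largest mark that is at most $z$.
- It *waits*: it pays $1/N$ if $z\ge v+N$, and nothing otherwise.

The player must act at its *deadline* $v^++N$. It must also act at $Z$, where the game ends.

The adversary may *flag* a position $z<Z$ if $z-N$ is a positive mark, and it must do so if $z$ is the player's current deadline. Flags do not affect the game; they indicate where a Bahncard instance will enforce a deadline. The sequence of all announcements is the *transcript*, and $F$ denotes its number of flags.

A *move* from state $v$ to state $w$, by an action at $z$, costs $\max\{N,z-v\}/N$, including the waiting before it. Its *regret* is this cost minus $(w-v)/N$, which equals
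$$\max\{v+N-w,\ z-w\}/N\ \ge\ 0 .$$
Summing over moves gives
$$\text{total cost}=Z/N+\text{total regret}. \tag{4}$$
This identity holds even if deadlines are ignored.

A legal move has zero regret exactly when the action is at a mark in the *window* $[v+N,\ v^++N]$. We call such moves *free*. All other moves are *costly* and have regret at least $1/N$.

A *follower* is a randomized strategy that reads a fixed transcript online, acts only at marks, and obeys its own deadlines. The adversary does not react to the follower.

**Lemma 4 (Embedding).** *Consider a deterministic adversary with finitely many transcripts, all finite, and a follower that has zero regret with positive probability on each. For either problem and any $\zeta>0$, there is a prediction set with one instance per transcript such that:*

1. *the optimum lies in $[Z/N,\ Z/N+\zeta]$ for TCP acknowledgment, and equals $(Z/N+\beta F)/q$ for Bahncard;*
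2. *every deterministic algorithm induces a player, and on the instance of the resulting transcript, $\mathrm{ALG}-\mathrm{OPT}$ is at least the player's regret minus $\zeta$;*
3. *for some randomized algorithm, on every instance of the set, $\mathbb E[\mathrm{ALG}]-\mathrm{OPT}$ is at most the follower's expected regret plus $\zeta$.*

The proof is in Appendix B.

### 5.2 Separating the player from the follower

**Lemma 5.** *Let $n$ be large, $\ell:=\lceil\log_2n\rceil$, $N:=n\ell^3$ and $M:=n\ell^6$. There are an adversary and a follower satisfying the hypotheses of Lemma 4 such that:*

1. *every player has regret at least $(1-O(1/\ell))\,(Z/N+F)/M$;*
2. *on every transcript, the follower has expected regret at most $n^{-M}$.*

*Proof sketch.* The adversary maintains a chain of safe marks slightly ahead of the player. Joining this chain would cost the player almost one unit. In most rounds the player chooses among $n$ free moves, and the adversary later connects every option that the player did not choose to the safe chain. After $M$ such choices, the game ends at a safe mark and the player loses almost one unit. A follower who chooses at random loses only if it repeats all $M$ choices. Appendix C gives the full proof, including players who make costly moves on purpose. □

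*Proof of the lower bound in Theorem 1.* Lemmas 4 and 5 with $\zeta=n^{-M}$ give a finite set $\mathcal P_n$ with
$$\mathrm{Det}(\mathcal P_n)\ge\frac{q-o(1)}{M},\qquad \mathrm{Rand}(\mathcal P_n)\le2n^{-M}.$$
Take the least $n$ with $2n^{-M}\le\varepsilon$. The ratio of consecutive values of $M$ tends to one, and $\ln n\sim\ln M$. Hence $L=\ln(1/\varepsilon)\sim M\ln M$, which gives $1/M\sim\ln L/L$. □

## 6 A Fixed Number of Predictions, and Ski Rental

**Theorem 6.** *For both problems and every $k\ge2$, each set of $k$ predictions satisfies $\mathrm{Det}(\mathcal P)\le k\cdot\mathrm{Rand}(\mathcal P)$. The factor $k$ cannot be reduced.*

The lower bound offers $k$ equally good first actions, and prediction $i$ penalizes only the $i$-th.

In discounted ski rental, the algorithm pays at rate $1$ until it buys at cost one, and at rate $\beta$ afterward, up to an unknown horizon. Here the factor does not grow with $k$.

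**Theorem 7.** *For discounted ski rental, every prediction set satisfies $\mathrm{Det}(\mathcal P)\le8\cdot\mathrm{Rand}(\mathcal P)$.*

Both theorems are proved in Appendix D.

## 7 Closing Remarks

Ski rental, Bahncard with $\beta=0$, and TCP acknowledgment have the same classical competitive ratios. On a fixed prediction set, however, randomization is worth a constant factor in the first problem and can turn excess $\delta$ into $\delta^{(1+o(1))/\delta}$ in the other two. By Theorem 6, such a gap requires a very large prediction set.

Theorem 1 is asymptotic, and the exact supremum for fixed $\varepsilon$ remains open. We have not optimized the constant in Theorem 7. Finally, the witness algorithm needs the probabilities of events under $\mathcal R$. These are easy to compute from an explicit list of seeds, but we make no efficiency claim for general $\mathcal R$.

## A Derandomization: deferred proofs

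### A.1 Prefix inequalities

*Proof of Lemma 2.* For $t\ge1$ we have $V_t\le W_t(s)\le W_t(t)=V_{t-1}+1\le V_t+1$. This gives (2), whose case $t=0$ is trivial.

For $s\le t-1$,
$$W_t(s)\le W_{t-1}(s)+c_t(s),\qquad W_t(t)\le W_{t-1}(s)+1 .$$
So the waste cannot decrease, whether the schedule waits or acts.

For (3), it suffices to show that $W_t(s)-W_{t-1}(s)\le V_t-V_{t-1}$ when $s\le t-1$. Let $s^*$ be the last action of a schedule attaining $V_t$. If $s^*\ge s$, then $W_t(s)=V_t$, while $W_{t-1}(s)\ge V_{t-1}$. If $s^*<s$, then
$$V_t-V_{t-1}\ge c_t(s^*)\ge c_t(s)\ge W_t(s)-W_{t-1}(s).\qquad\square$$

### A.2 Analysis in the step model

Put $\lambda:=(\eta/16)^m$. Let $A_t$ be the cost of the witness algorithm after $t$ steps. Let $X_t(\omega)$ and $\rho_t(\omega)$ be the cost and waste of seed $\omega$. We show that, for every horizon $H$,
$$(1-\gamma)A_H\le V_H+\frac2\lambda\,\mathbb E[X_H-V_H]. \tag{5}$$
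If a segment is still open after step $H$, we close it as a waiting segment for the analysis.

**The witness set is large.** An acting segment keeps at least an $\eta$ fraction of $U$, and a waiting segment keeps at least a $1-\eta$ fraction. Since $(1-\eta)^{1/\eta}\ge1/4$, we always have
$$\mu(U)\ge\eta^m(1-\eta)^{2m/\eta}\ge\lambda .$$
Likewise, $\mu(U\setminus J_t)\ge\lambda$ whenever the algorithm waits at step $t$, because this would be the witness set if the segment closed there.

**Comparison with a surviving witness.** Fix a phase with steps $a+1,\dots,b$, and let $A:=A_b-A_a$. Let $\omega$ belong to its final witness set $U^*$.

At the start of every segment, the algorithm's last action is at least as recent as that of each current witness. This holds at the start of the phase, since either $a=0$ or the algorithm acted at step $a$. Both update rules preserve it.

In a waiting segment, $\omega$ does not act. By monotonicity of the running costs, the algorithm pays no more than $\omega$.

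In an acting segment $t_0,\dots,t$, the seed $\omega$ pays at least one, which covers the algorithm's action. If $t>t_0$, the algorithm also pays running costs in steps $t_0,\dots,t-1$. These are at most the running costs of any seed in $U\setminus J_{t-1}$, where $U$ is the witness set of the segment. The segment stayed open, so $V_{t-1}-V_{t_0-1}<\eta$. Averaging (3) over $U\setminus J_{t-1}$, and using that waste increments are nonnegative, bounds these costs by
$$\eta+\mathbb E[\rho_{t-1}-\rho_{t_0-1}]/\lambda .$$

There are at most $A$ acting segments. Let $\chi=1$ if the phase contains a timeout action, and $\chi=0$ otherwise. Summing over segments gives
$$(1-\eta)A\le X_b(\omega)-X_a(\omega)+\mathbb E[\rho_b-\rho_a]/\lambda+\chi. \tag{6}$$

**Finished phases.** Put $\Delta:=\mathbb E[\rho_b-\rho_a]$. By (2), $X_b-X_a\le V_b-V_a+1+\rho_b-\rho_a$. Averaging (6) over $U^*$ gives
$$(1-\eta)A\le V_b-V_a+2\Delta/\lambda+1+\chi .$$
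If $\chi=0$, the phase has $m$ actions, so $1\le A/m$. If $\chi=1$, then $V_b-V_a\ge2m$, so the right side is at most $(1+1/m)(V_b-V_a+2\Delta/\lambda)$. Since $(1-\eta)/(1+1/m)\ge1-\gamma$, both cases yield
$$(1-\gamma)A\le V_b-V_a+2\Delta/\lambda. \tag{7}$$

**The unfinished phase.** Here $b=H$ and $\chi=0$. Put $Y:=X_H-V_H-\rho_a$ and $\Delta:=\mathbb E[Y]$. By (2),
$$Y\ge\rho_H-\rho_a\ge0,\qquad X_H-X_a\le V_H-V_a+Y .$$
Averaging (6) over $U^*$ again gives (7).

The values $\Delta$ of all phases sum to at most $\mathbb E[X_H-V_H]$. Summing (7) proves (5). □

### A.3 Full proof of Theorem 3

**Bahncard.** The steps are the trips, at times $\tau_1\le\tau_2\le\cdots$. Let $c_t(s)$ be the residual fare of trip $t$ if $s=0$ or $\tau_s+D\le\tau_t$, and zero otherwise. Step costs are then residual costs, and we apply (5) at the last trip.

**TCP acknowledgment.** The steps $\tau_1<\tau_2<\cdots$ are the arrival times together with clock ticks. When $j\ge1$ requests have arrived, the next step occurs after time $\zeta2^{-j}$ or at the next arrival, whichever comes first. Let $c_t(s)$ be $\tau_{t+1}-\tau_t$ times the number of requests released in $(\tau_s,\tau_t]$, where $\tau_0=-\infty$.

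Postpone each acknowledgment of $\mathcal R$ to the first step at or after it. This adds at most $\zeta2^{-j}$ to the latency of the $j$-th request, and so at most $\zeta\le\zeta\,\mathrm{OPT}$ in total.

Some optimal schedule acknowledges only at arrival times. Moreover, leaving a request outstanding eventually costs more than $\mathrm{OPT}$. Hence $V_H=\mathrm{OPT}$ for all large $H$, and we let $H\to\infty$ in (5). If $\mathcal R$ has finite expected cost, the resulting bound also shows that $\mathcal A$ clears every request.

In both problems we obtain
$$(1-\gamma)\big(\mathcal A(I)-\mathrm{OPT}\big)\le\gamma\,\mathrm{OPT}_0+\frac2\lambda\big(\mathbb E[\mathcal R(I)]-\mathrm{OPT}+\zeta\,\mathrm{OPT}\big).$$
Dividing by $\mathrm{OPT}$ and using $\mathrm{OPT}_0\le q\,\mathrm{OPT}$ proves the theorem. □

## B Embedding the marker game

We prove Lemma 4. Bahncard costs are residual costs until the last line. For $N\le z<Z$, let $\alpha(z)$ be the first mark greater than $z-N$. Then $N\le\alpha(z)\le z$, and a mark $v$ satisfies $z\ge v+N$ exactly when $v<\alpha(z)$.

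We assign to each position $z$ a piece of the input that depends only on the transcript through $z$. The pieces will have four properties.

- **(a)** A schedule with no action at positions $\alpha(z),\dots,z$ pays at least $1/N$ at $z$.
- **(b)** If $z$ is flagged, a schedule with no action at positions $z-N,\dots,z$ pays at least $1$ at $z$. Every schedule pays at least $1$ at $Z$.
- **(c)** At the start of the piece of a mark $z$, the input reveals the transcript through $z$.
- **(d)** Acting at the start of each piece where the follower acts costs at most the follower's game cost plus $\zeta$.

### B.1 Dynamic TCP acknowledgment

Number all transcript prefixes by distinct positive integers, increasing along each transcript. Let $\nu(v)$ be the number of the prefix ending at $v$, and let $\Lambda\ge N$ be a large integer. Set
$$\theta(N)=0,\qquad\theta(z+1)=\theta(z)+\Lambda^{\nu(\alpha(z))}/N .$$
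Position $z<Z$ is the time interval $[\theta(z),\theta(z+1))$, and position $Z$ is $[\theta(Z),\infty)$.

At time $\theta(v)$, for each positive mark $v$, release a batch of weight $\Lambda^{-\nu(v)}$. Multiplying all weights by a common power of $\Lambda$, and dividing all times by it, gives integer batch sizes without changing any cost. The batch size identifies the prefix, which proves (c).

During position $z$, an outstanding batch $u$ accrues latency $\Lambda^{\nu(\alpha(z))-\nu(u)}/N$. This is

- at least $1$ if $u<\alpha(z)$;
- exactly $1/N$ if $u=\alpha(z)$;
- at most $1/(\Lambda N)$ if $u>\alpha(z)$.

The first two cases, together with the need to acknowledge batch $Z$, give (a) and (b). The follower obeys its deadlines, so it never waits with a batch $u<\alpha(z)$. At most $N$ batches lie in $(\alpha(z),z]$, so its cost exceeds its game cost by at most $Z/\Lambda$. This proves (d) for large $\Lambda$.

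### B.2 Bahncard

Each trip is given a position called its *anchor*.

- A flagged position $z$ starts with a trip of residual fare $1$ and anchor $z-N$.
- Every position $z<Z$ then has a trip of residual fare $1/N$ and anchor $\alpha(z)$.
- Position $Z$ has one trip, of residual fare $1$ and anchor $Z$.

Anchors are nondecreasing along the sequence. We choose the times so that a card bought at or before a trip with anchor $u$ covers that trip exactly when it was bought at position $u$ or later.

Consider a new trip with anchor $u$, and let $f$ be the first trip of position $u$. The new time must exceed that of the previous trip. It must exceed $D$ plus the time of the trip preceding $f$, if there is one. Unless the new trip is $f$ itself, its time must also be less than $D$ plus the time of $f$.

These conditions define a nonempty open interval. Indeed, the previous trip has anchor at most $u$, so by induction it satisfies the same upper bound. We may therefore give distinct times to trips belonging to distinct transcript prefixes, which proves (c).

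Properties (a) and (b) follow from the anchors. When the follower acts at $z$, all trips of $z$ are covered. When it waits in state $v$, we have $z-N<v^+$. So if $z-N$ is a mark, it is at most $v$, and a flag trip is covered. The trip of fare $1/N$ is uncovered exactly when $v<\alpha(z)$. This proves (d) with no error.

### B.3 Completing the proof

Given a deterministic algorithm, let the player act whenever the algorithm acts or the rules force an action. If the player reaches $z$ in state $v$, the algorithm has not acted at any position in $[v^+,z)$. By (a) and (b), the algorithm pays at least as much as the player at every position.

Apply the same argument to an offline schedule, with a player that ignores deadlines. By (4), $\mathrm{OPT}_0\ge Z/N$. A zero-regret run of the follower gives $\mathrm{OPT}_0\le Z/N+\zeta$, and for Bahncard it gives $\mathrm{OPT}_0=Z/N$. Items 2 and 3 now follow from (4), (c) and (d).

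For item 1, the total residual fare of the Bahncard instance is $Z/N+F$. By (1), its optimum is $(\beta/q)(Z/N+F)+Z/N=(Z/N+\beta F)/q$. □

## C Full proof of the lower bound

We prove Lemma 5. Set
$$K:=\ell^2,\quad G:=Kn,\quad S:=\ell N,\quad r:=\lceil\log_2G\rceil,\quad B:=G+K+2r+1 .$$
Then $N=\ell G$, $M=SK$, $r=O(\ell)$ and $B=O(N/\ell)$. We take $n$ large enough that $B<N$.

The adversary flags only the positions that it must flag. It labels each mark with the player's earlier actions, so the follower can track the construction.

### C.1 The adversary

The game is played in *rounds*. The marks of a round are, in increasing order, a possibly empty *trail*, a *head* $h$, and a *guard* $g$. A round occupies the positions after the previous guard, up to and including its own guard.

The *copy* of a mark $v$ is $v+N$. To *halve* a list of marks is to copy only its last, third-last, fifth-last, and so on. After a round with head $h$ and guard $g$, the next round has one of four types.

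- **Advance($d$)**, for $1\le d\le G$. Copy the trail. The new head is $g+N-1$, and the new guard is $g+N+d$.
- **Fork.** Copy the trail. Place a mark at $h+N$, and continue with $h+N+1,h+N+2,\dots$ until the player has acted in this round or $n$ such marks have been placed. The last of these is the new head, and the others join the trail. The new guard is $g+N$ if fewer than $n$ were placed, and $g+N+1$ otherwise.
- **Thin.** Halve the trail and copy the head. The new guard is $g+N+1$.
- **Collapse.** Halve the list consisting of the trail and the head. The new head is $h+N$, and the new guard is $g+N+1$.

**Stages.** A stage starts with an empty trail and has four parts.

1. One round Advance($G$).
2. $K$ Fork rounds. The trail and head now have at most $G$ marks in total.
3. $r$ Thin rounds. At most one trail mark remains.
4. While the trail has a mark $x$, play Advance($d$) with $d=\min\{G,\ x+N-g\}$. When $d=x+N-g$, the new guard is the copy of the new trail mark. That trail mark is then *retired*, meaning that it is removed from the trail.

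Part 4 has at most $N/G=\ell$ rounds. If the player makes no costly move in parts 1–4, the stage is *complete*. Otherwise it is *aborted*: the round containing the first costly move is finished, and $r$ Collapse rounds replace the rest of the stage. In either case the stage ends with an empty trail.

**Endings.** The player *escapes* in a round if it acts before the first mark of that round, or acts twice in that round.

- After a round of a stage in which the player escapes, or after $N$ aborted stages, the adversary plays the *merging ending*. It repeatedly halves the list of all unretired marks of the current round, including the guard, until a single mark is produced. This mark is $Z$.
- After $S$ complete stages, it plays the *trap ending*. This is one round Advance(1), whose guard is $Z$.

**Opening.** The adversary first places marks at $N$ and $N+2$. If the player acts at $N$, these are the initial head and guard. Otherwise it also places $2N+1$, $3N$ and $3N+2$, and the last two are the initial head and guard. The initial trail is empty. If the player makes a costly move at or before the initial guard, the merging ending follows at once. Otherwise the stages begin.

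### C.2 The construction is valid

An Advance round sets $g-h=d+1\le G+1$. Any other round increases $g-h$ by at most one, and at most $K+2r$ such rounds occur in succession. Hence
$$g-h\le B\quad\text{in every round.} \tag{8}$$

Part 2 starts with $g-h=Kn+1$, and each Fork reduces this gap by at most $n-1$. So the marks $h+N+j$ of a Fork lie below $g+N$. It follows that, in every round type, all new non-guard marks lie below $g+N$.

The unretired marks of a round span less than $N$. In parts 1–3, and in Collapse rounds following them, the span starts at $G+1$ and grows by at most one per round, so it is at most $B$. In part 4 the bound follows from the choice of $d$. A Collapse following part 4 drops the single trail mark, if any, and then (8) applies.

Consequently each round begins strictly after the previous guard, and consecutive marks are at most $N$ apart. The game has bounded length, so there are finitely many transcripts.

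The new guard always lies in the window of the old guard $g$. This is clear for $g+N$ and $g+N+1$. For Advance($d$) we need $g+d\le g^+$. This holds because $g^+=g+N-1$ if the trail is empty, and $g^+=x+N$ if the trail is $\{x\}$.

### C.3 The follower

In state $v$, the follower acts at the first mark that is at least $v+N$, with one exception. If its state is the head $h$ and the next round is a Fork, it draws a fresh uniform $j\in\{0,\dots,n-1\}$ and acts at the first mark that is at least $h+N+j$. It also acts at $Z$.

In the opening it visits $N$, followed by $2N+1$ and $3N+2$ if the longer opening is played. These moves are free. Its later moves are also free:

- A guard leads to the next guard, by Section C.2.
- A copied mark leads to its copy.
- A mark dropped by halving leads to the copy of the next mark, which is the right end of its window.
- A retired mark leads to the guard of its own round, which is its copy.
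- Outside a Fork, the head leads to the new head.
- In a Fork, the head leads to $h+N+j$ if that mark was placed. Otherwise fewer than $n$ marks were placed, and it leads to the guard $g+N=h^++N$.

The only possible costly move is from the head of the trap round to $Z$. Its regret is at most one.

Fix a transcript with the trap ending. Once the follower reaches a guard, it stays on guards. If it enters the trail during a complete stage, it stays there through part 3 and reaches a guard in part 4. So it reaches the head of the trap round only if it selects the new head in all $SK=M$ Fork rounds of the complete stages.

The transcript is fixed, so each selection requires one specific value of an independent draw. The probability is therefore at most $n^{-M}$. This proves item 2, and shows that zero regret has positive probability.

### C.4 The player

Suppose first that the player makes a costly move in the opening. Its regret is at least $1/N=\ell^3/M$, while $Z/N+F=O(1)$, so item 1 holds.

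Otherwise it ends the opening at the head. Indeed, if it does not act at $N$, its only free moves are to $N+2$ and then to $3N$, because the window of $N+2$ is $[2N+2,3N+1]$.

**One round.** Suppose that the player starts a round at a non-guard mark of the previous round, whose guard is $g$. Its deadline is at most $g+N$. The new guard exceeds $g+N$ unless the player has already acted in the round. So the player acts strictly before the new guard. If it does not escape, it ends the round at a non-guard mark of that round.

Suppose further that it starts at the head and makes no costly move in the round. Then it acts exactly once, at the new head. Outside a Fork, this is the only mark in its window. In a Fork, the mark it selects becomes the head. A second action would be costly by (8).

The last round of an aborted stage has no trail. Hence, until it escapes, the player starts every stage at the head.

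**An escape costs almost one.** Consider the first escape, counting the trap round as a stage. By the preceding paragraphs, this stage has a costly move in or before the round of the escape. Number the rounds so that its first costly move occurs in round $1$.

The player ends round $0$ at the head $h_0$ of that round, and escapes in a round $j$ with $1\le j\le r+1$. Rounds $2,\dots,j$ are Collapse rounds. By (8), the guards satisfy
$$g_i\le h_0+iN+B+G+r\le h_0+iN+2B\qquad(0\le i\le j).$$

If the player acts before the first mark of round $j$, its $j$-th move from $h_0$ ends at $g_{j-1}$. Otherwise it acts twice in round $j$, and its $(j+1)$-st move ends at or before $g_j$. In both cases, for some $i$, it makes $i$ moves that advance its state by at most $(i-1)N+2B$. Each move costs at least one, so its regret is at least $1-2B/N$.

In the trap round the player acts both before the guard and at the guard, so it escapes. If the game ends after $N$ aborted stages, the player has made $N$ costly moves. Thus its regret is always at least $1-2B/N=1-O(1/\ell)$.

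**Length and flags.** There are at most $S+N=(1+1/\ell)S$ stages. Each has at most $K+O(\ell)$ rounds, of length at most $N+G=(1+1/\ell)N$. The opening and the ending have length $O(\ell N)$. Therefore $Z/N\le(1+O(1/\ell))M$.

After an action at $z$, the player's next deadline exceeds $z+N$. So flags are more than $N$ apart, and a round has at most two. A Fork without a costly move has none: the player acts before its deadline $g+N$, and its next deadline lies beyond the round. Each stage has at most one Fork with a costly move, and $O(\ell)$ rounds that are not Forks. Hence $F=O(\ell S)=O(M/\ell)$.

Combining these bounds with the regret bound proves item 1. □

## D A fixed number of predictions, and ski rental: deferred proofs

### D.1 Proof of Theorem 6

**Upper bound.** Suppose a randomized algorithm has excess at most $\varepsilon$ on each of $k$ predictions. Then some seed has total excess at most $k\varepsilon$. Excesses are nonnegative, so this seed has excess at most $k\varepsilon$ on each prediction.

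**Lower bound for $k\ge3$.** Use the marker game with $N=2k-1$, and flag every position that may be flagged. The adversary first places
$$x_j=N+2(j-1),\qquad j=1,\dots,k .$$
If the player's first action is at $x_j$ with $j<k$, it sets $i=j$. Otherwise it sets $i=k$. It reveals $i$ as the label of $x_k$ and leaves all other labels blank.

Next it places $x_j+N+1$ for all $j\ne i$, and then $x_j+2N+2$ for all $j\neq i$. Gaps between these marks and their predecessors are at most $4\le N$. It halves the last list, as in Section C.1, until one mark remains. Finally it appends $p$ marks spaced $N$ apart. There are exactly $k$ transcripts.

The only marks in the window of $0$ are $x_1,\dots,x_k$. The window of $x_i$ is $[x_i+N,\ x_i+N+2]$, and it contains no mark. So the player's first or second move is costly, and its regret is at least $1/N$.

The follower acts at a uniformly random $x_j$. If $j=i$, it next acts at the mark $x_i+N-1$, with regret $1/N$. This mark is $x_k$ when $i=1$ and $x_{i-1}+N+1$ otherwise, so $i$ is known in time. In every other state $v$, it acts at the first mark that is at least $v+N$, and these moves are free. Its expected regret is $1/(kN)$.

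By Lemma 4,
$$\mathrm{Det}(\mathcal P)\ge\frac{1/N-\zeta}{\max_{I\in\mathcal P}\mathrm{OPT}(I)},\qquad \mathrm{Rand}(\mathcal P)\le\frac{1/(kN)+\zeta}{\min_{I\in\mathcal P}\mathrm{OPT}(I)} .$$
On every transcript, both $Z/N$ and $F$ equal $p+O(k)$. Hence the quotient of these two bounds tends to $k$ as $p\to\infty$ and $\zeta\to0$.

**Lower bound for $k=2$.** For Bahncard, both predictions have a trip of residual fare $1/2$ at time $0$, and the second also has one of residual fare $1$ at time $D/2$. For TCP acknowledgment, both have a request at time $0$, and the second also has one at time $1/2$.

In each problem, a deterministic algorithm loses at least $1/2$ on some prediction. A fair coin between the two optimal schedules loses $1/4$ on each. Append the same long sequence of widely separated trips or requests to both predictions. This leaves the losses unchanged and makes the ratio of the two optima tend to one. □

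### D.2 Proof of Theorem 7

Measure time in residual cost, and let $x$ be the horizon. A deterministic algorithm is a threshold $\tau\in[0,\infty]$: it buys at $\tau$ if $x>\tau$. Its cost minus the optimum is
$$f_\tau(x)=\begin{cases}x-\min\{x,1\},&x\le\tau,\\ \tau+1-\min\{x,1\},&x>\tau.\end{cases}$$
Write a randomized algorithm as $\tau(u)$, with $u$ uniform in $(0,1)$ and $\tau(\cdot)$ nondecreasing. It suffices to find $\sigma$ such that $f_\sigma(x)\le8\,\mathbb E[f_{\tau(u)}(x)]$ for all $x$.

If $\tau(1/2)\le1/2$, take $\sigma=\tau(1/4)$.

- For $x\le\sigma$, we have $f_\sigma(x)=0$.
- For $\sigma<x\le1/2$, we have $f_\sigma(x)\le1$, and every $u\le1/4$ loses at least $1/2$.
- For $x>1/2$, every $u\in[1/4,1/2]$ loses at least $f_\sigma(x)$.

If $\tau(1/2)>1/2$, take $\sigma=\tau(3/4)$.

- For $x\le\sigma$, every $u\ge3/4$ loses exactly $f_\sigma(x)$.
- For $x>\sigma$, we have $f_\sigma(x)\le\max\{1,\sigma\}$. Every $u\in[1/2,3/4]$ loses at least $1/2$, and every $u>3/4$ loses at least $\max\{\sigma-1,0\}$. The expected loss is therefore at least $1/8+\max\{\sigma-1,0\}/4\ge\max\{1,\sigma\}/8$.

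The required inequality holds in every case. □
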